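\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\begin{document}

\title[Error Bounds for Kernel Learning of Hamiltonian Systems]
{A Short Proof of the Error Bounds for\\ Kernel Learning of Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hamiltonian and one of its trajectories can be learned together from sparse observations by minimizing a sum of kernel norms. Jalalian, Samir, Hamzi, Tavallali and Owhadi obtained \textit{a priori} error bounds for this 1-step method, using auxiliary interpolants, a scale of Mercer spaces and two quoted sampling inequalities. We give a short proof that needs neither the interpolants nor the Mercer spaces and quotes no sampling inequality. One convolution identity yields a pointwise estimate, whose $L^2$ norm controls the trajectory and whose supremum controls the gradient of the Hamiltonian. Beyond elementary Fourier analysis, we use only the classical Sobolev extension theorem. The argument also removes the extra smoothness required of the trajectory and the smallness conditions on the fill distances, and it reaches the endpoint rate in time.
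\end{abstract}

\maketitle

\section{Introduction}

The law governing a physical system is often accessible only through a few measurements of its state. Any method that learns from such data raises two questions: (i) how well it \textit{reconstructs the states} that were not measured, and (ii) how well it \textit{recovers the law} itself. For Hamiltonian systems, Jalalian, Samir, Hamzi, Tavallali and Owhadi \cite[Theorem~3.1]{JSHTO} answer both questions for a kernel method that treats the two unknowns jointly. The present paper simplifies the proof of their theorem.

\subsection{Error analysis of kernel methods for dynamical systems}
Error bounds for minimum-norm methods usually combine a comparison with the true solution and an inequality that passes from sample points to the whole domain. This scheme is used for nonlinear PDEs in \cite{BCHOS} and for Kernel Equation Learning in \cite{KEqL}, on which the analysis of \cite{JSHTO} is modeled. More recent work on Hamiltonian systems treats generalized kernel interpolation of symplectic updates \cite{HEH} and regression through symplectic integrators \cite{HMOV}. Those results concern different estimators.

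\subsection{Sampling inequalities}
The analytic difficulty in the scheme above lies in the second ingredient, which bounds a function by its values on a finite set and a high-order Sobolev norm. Two lines of work are relevant.

\subsubsection{Local polynomial approximation}
Such inequalities go back to Duchon \cite{Duchon} and were developed in \cite{NWW,WR,Madych,ALT}. The usual proofs on Lipschitz domains cover the domain by small pieces, control polynomials on each piece by their sampled values, apply a Bramble--Hilbert estimate, and sum over the pieces. Fractional orders require further work \cite{NWW,ALT,CWW}. The proof in \cite{JSHTO} quotes two inequalities from this theory.

\subsubsection{Convolution and absorption}
In the irregular sampling theory of Feichtinger and Gr\"ochenig \cite{FG}, a band-limited function is written as its own convolution with a fixed kernel. Its oscillation between nearby points is then a small fraction of its norm and can be absorbed. Jaming and Malinnikova \cite{JM} use a related absorption argument for Besov functions on $\R^d$, by splitting a wavelet expansion into ranges of scales. These are the closest antecedents of our Lemma~\ref{lem:sampling}, and the idea of absorbing the oscillation comes from this literature.

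\subsection{Summary of contributions and paper outline}
We make two simplifications. First, the norm of the learned Hamiltonian is bounded directly by the objective, so the part of the original proof devoted to that bound can be dropped. Second, we replace the polynomial theory by a convolution identity valid for every Sobolev function. It proves both of the required sampling inequalities at once, in every dimension and for integer and fractional orders alike. These inequalities are known; our contribution is the derivation. We retain from \cite{JSHTO} the use of Hamilton's equations to turn velocity errors into gradient errors.

The theorem in \cite{JSHTO} allows the temporal kernels any positive Sobolev order, although the inequality quoted in its proof requires order above $1/2$. We cover the lower orders too, under the $C^1$ hypothesis on the kernels made in \cite[Section~4.1]{JSHTO}. We also show that at these orders the statement is false for merely continuous kernels.

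Section~\ref{sec:method} sets up the problem and proves the sampling lemma. Section~\ref{sec:theory} states and proves the error bounds, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:background} states the extension theorem. Appendix~\ref{app:rough} contains the counterexample, which plays no role in the proof.

\section{Problem Statement \& Methodology}\label{sec:method}

\subsection{Problem statement}
Put $I=[0,t_f]$, and let $y=(q,p):I\to\R^{2m}$ solve
\[
\dot y=J\nabla H(y),\qquad
J=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix}.
\]
We are given a finite set $T\subset I$ of collocation times and the values of $y$ on a nonempty subset $S\subset T$. Let $\Gamma,\Sigma$ be kernels in time and $\Psi$ a kernel on $\R^{2m}$, all positive semidefinite, with reproducing kernel Hilbert spaces (RKHSs) $\mH_\Gamma,\mH_\Sigma,\mH_\Psi$. The first two are regarded as spaces of functions on $I$ and are used componentwise. For fixed $\lambda_1,\lambda_2>0$, the 1-step method of \cite{JSHTO} solves
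\begin{equation}\label{eq:problem}
\min_{\wt y=(\wt q,\wt p),\,\wt H}\;
\|\wt H\|_\Psi^2+\frac1{\lambda_1}\|\wt q\|_\Gamma^2+\frac1{\lambda_2}\|\wt p\|_\Sigma^2
\quad\text{subject to}\quad
\begin{cases}
\wt y=y&\text{on }S,\\
\dot{\wt y}=J\nabla\wt H(\wt y)&\text{on }T.
\end{cases}
\end{equation}

We write $\wh U(\xi)=\int U(x)e^{-2\pi ix\cdot\xi}\dif x$ and $\|U\|_{H^s(\R^d)}=\|(1+|\xi|)^s\wh U\|_2$, where $\|\cdot\|_r$ is the $L^r$ norm on the whole space. A compact Lipschitz domain $D$ is the closure of a bounded open Lipschitz domain, and $H^s(D)$ is the space of restrictions to $D$ with the quotient norm. For $s>d/2$, Cauchy--Schwarz gives $\wh U\in L^1$, so we take elements of $H^s$ to be bounded and continuous.

\subsection{The proposed method of proof}
We use the following lemma once in time and once in phase space.

\begin{lemma}[\textbf{Sampling lemma}]\label{lem:sampling}
Let $D\subset\R^d$ be a compact Lipschitz domain and $s>d/2$. There is a constant $C=C(D,s)$ such that, for every $u\in H^s(D)$ and every nonempty finite $X\subset D$ with fill distance $h=\max_{x\in D}\operatorname{dist}(x,X)$,
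\begin{align}
\|u\|_{L^2(D)}&\le Ch^{s}\|u\|_{H^s(D)}\qquad\text{if }u=0\text{ on }X,\label{eq:two}\\
\|u\|_{L^\infty(D)}&\le 2\max_X|u|+Ch^{s-d/2}\|u\|_{H^s(D)}.\label{eq:infty}
\end{align}
\end{lemma}

\begin{proof}
Let $E$ be the extension operator of Theorem~\ref{thm:extension}, and let $K$ bound its norms on $L^2$, $L^\infty$ and $H^s$.

\smallskip\noindent\textbf{Choosing a kernel:}
Fix a smooth function $\mu$ with $0\le\mu(\xi)\le|\xi|^s$ everywhere and $\mu(\xi)=|\xi|^s$ for $|\xi|\ge1$. Define $G$ by $\wh G=1/(1+\mu)$. The function $\wh G$ and all its derivatives are $O(|\xi|^{-s})$ at infinity, hence square integrable. By Plancherel's theorem, $G\in L^2(\mathrm dz/w)$ for the weight $w(z)=c(1+|z|)^{-2d}$, where we choose $c>0$ so that $w\le1$ and $\int w\le1$. Translation is continuous in this space, because translations by $|a|\le1$ are uniformly bounded and $C_c(\R^d)$ is dense. Hence there is $\tau=\tau(D,s)>0$ such that
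\begin{equation}\label{eq:translation}
\int|G(z+a)-G(z)|^2\,\frac{\mathrm dz}{w(z)}\le\frac1{(2K)^2}\qquad\text{for }|a|\le\tau.
\end{equation}

\smallskip\noindent\textbf{A pointwise estimate:}
Put $U=Eu$ and $\delta=h/\tau$, and define $F$ by $\wh F(\xi)=\mu(\delta\xi)\wh U(\xi)$. Then $\|F\|_2\le K\delta^s\|u\|_{H^s(D)}$ and $\wh U=\wh G(\delta\,\cdot)\,(\wh U+\wh F)$. Fourier inversion gives
\begin{equation}\label{eq:identity}
U(x)=\int G(z)\,(U+F)(x-\delta z)\dif z\qquad\text{for every }x\in\R^d.
\end{equation}
Given $x\in D$, choose a point $x+\delta a\in X$ with $|a|\le\tau$. The value $U(x+\delta a)$ is the same integral with $G(z+a)$ in place of $G(z)$. Subtracting, and using Cauchy--Schwarz with \eqref{eq:translation}, we obtain
\begin{equation}\label{eq:pointwise}
|u(x)|\le\max_X|u|+\frac{A(x)}{2K},\qquad
A(x):=\Big(\int w(z)\,|(U+F)(x-\delta z)|^2\dif z\Big)^{1/2}.
\end{equation}

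\smallskip\noindent\textbf{Taking norms:}
Fubini's theorem gives $\|A\|_2\le\|U\|_2+\|F\|_2$. The triangle inequality in $L^2(w\dif z)$ gives $A(x)\le\|U\|_\infty+\delta^{-d/2}\|F\|_2$. Thus \eqref{eq:pointwise} implies
\begin{align*}
\|u\|_{L^2(D)}&\le\tfrac12\|u\|_{L^2(D)}+\tfrac12\delta^s\|u\|_{H^s(D)}\qquad\text{if }u=0\text{ on }X,\\
\|u\|_{L^\infty(D)}&\le\tfrac12\|u\|_{L^\infty(D)}+\tfrac12\delta^{s-d/2}\|u\|_{H^s(D)}+\max_X|u|.
\end{align*}
In each line the first term on the right is finite. Moving it to the left proves the lemma.
\end{proof}

\subsection{Comparison of the two proofs}
To bound the norm of the learned Hamiltonian, the proof in \cite{JSHTO} introduces minimum-norm interpolants of $q$ and $p$. It then uses the representer theorem, an orthogonality identity, a duality lemma in Mercer spaces and a sampling inequality. We replace all of this by the comparison \eqref{eq:norms} below, which \cite{JSHTO} already uses for the trajectory. The rest of the original proof depends on the polynomial theory behind the two quoted inequalities. Here that work is done in full by \eqref{eq:identity} and \eqref{eq:pointwise}, with no polynomials, coverings or sums over scales. The geometry of the domain enters only through $K$, which does not depend on the sample points.

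\section{Theoretical Analysis}\label{sec:theory}

We now derive the error bounds for \eqref{eq:problem}. From here on, $C$ denotes a constant depending only on the kernels, the domains, the Sobolev orders and $\lambda_1,\lambda_2$. In particular, it is independent of $q,p,H,S$ and $T$.

\begin{assumption}[\textbf{Assumptions on $q,p$}]\label{ass:qp}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The kernels $\Gamma,\Sigma$ are continuous, and there are continuous embeddings $\mH_\Gamma\hookrightarrow H^\gamma(I)$ and $\mH_\Sigma\hookrightarrow H^\sigma(I)$ with $\gamma,\sigma>0$.
\item We have $q\in\mH_\Gamma$ and $p\in\mH_\Sigma$.
\item If $\gamma\le1/2$, then $\Gamma$ is $C^1$. If $\sigma\le1/2$, then $\Sigma$ is $C^1$.
\end{enumerate}
\end{assumption}

\begin{assumption}[\textbf{Assumptions on $H$}]\label{ass:H}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is a continuous embedding $\mH_\Psi\hookrightarrow H^\eta(\Omega)$, where $\eta>m+1$ and $\Omega\subset\R^{2m}$ is a compact domain containing $y(T)$.
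\item We have $H\in\mH_\Psi$, and $B\subset\Omega$ is a compact Lipschitz domain that meets $y(S)$.
\end{enumerate}
\end{assumption}

The two fill distances and the size of the true solution are
\[
\rho=\max_{t\in I}\operatorname{dist}(t,S),\qquad
\varrho=\max_{x\in B}\operatorname{dist}\big(x,y(S)\cap B\big),\qquad
R^2=\|H\|_\Psi^2+\|q\|_\Gamma^2+\|p\|_\Sigma^2.
\]

\begin{theorem}[\textbf{Error bounds for the 1-step method}]\label{thm:main}
Under Assumptions~\ref{ass:qp} and~\ref{ass:H}, every minimizer $(q^\star,p^\star,H^\star)$ of \eqref{eq:problem} satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item For $0\le\gamma'\le\gamma$ and $0\le\sigma'\le\sigma$,
\[
\|q^\star-q\|_{H^{\gamma'}(I)}^2\le C\rho^{2(\gamma-\gamma')}R^2,\qquad
\|p^\star-p\|_{H^{\sigma'}(I)}^2\le C\rho^{2(\sigma-\sigma')}R^2.
\]
\item If $\gamma,\sigma>3/2$, then
\[
\|\nabla H^\star-\nabla H\|_{L^\infty(B)}^2
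\le C\big(\varrho^{2(\eta-1-m)}+\rho^{2\gamma-3}+\rho^{2\sigma-3}\big)R^2.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
This contains \cite[Theorem~3.1]{JSHTO}, where $\rho$ and $\varrho$ are assumed to lie below thresholds in $(0,1)$ and $H\in\mH_\Psi$ is implicit in the right-hand sides. Part (a) is the same estimate. Part (b) is stated there, for $3/2<\gamma'<\gamma$ and $3/2<\sigma'<\sigma$, with the right-hand side
\[
C\big(\varrho^{2(\eta-1-m)}+\rho^{2(\gamma-\gamma')}+\rho^{2(\sigma-\sigma')}\big)
\big(\|H\|_\Psi^2+\|q\|_{\Gamma^2}^2+\|p\|_{\Sigma^2}^2\big),
\]
which is assumed finite. Here $\|q\|_{\Gamma^2}^2=\sum_i\kappa_i^{-2}|c_i|^2$, where $\kappa_1\ge\kappa_2\ge\cdots$ are the positive Mercer eigenvalues of $\Gamma$ and $c_i$ are the coefficients of $q$. Our bound implies that one because $\rho^{2\gamma-3}\le\rho^{2(\gamma-\gamma')}$ for $\rho<1$ and $\|q\|_\Gamma^2=\sum_i\kappa_i^{-1}|c_i|^2\le\kappa_1\|q\|_{\Gamma^2}^2$, and likewise for $p$.

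Assumption~\ref{ass:qp}(iii) imposes nothing in the range $\gamma,\sigma>1/2$ where the original proof applies. Outside that range it is part of the hypotheses of \cite[Section~4.1]{JSHTO}, and Proposition~\ref{prop:rough} shows that it cannot be omitted.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The true triple $(q,p,H)$ is feasible in \eqref{eq:problem}, so the minimum is at most $CR^2$. Each term of the objective is nonnegative, and therefore
\begin{equation}\label{eq:norms}
\|q^\star-q\|_\Gamma+\|p^\star-p\|_\Sigma+\|H^\star-H\|_\Psi\le CR.
\end{equation}

\smallskip\noindent(a) \textbf{The error in time:}
Let $v$ be a component of $q^\star-q$. It vanishes on $S$, and $\|v\|_{H^\gamma(I)}\le CR$ by \eqref{eq:norms}. If $\gamma>1/2$, then \eqref{eq:two} gives $\|v\|_{L^2(I)}\le C\rho^\gamma R$. If $\gamma\le1/2$, the same bound follows from the reproducing property: for $t'\in S$ nearest to $t$,
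\[
|v(t)|^2=|v(t)-v(t')|^2
\le\|v\|_\Gamma^2\big(\Gamma(t,t)-2\Gamma(t,t')+\Gamma(t',t')\big)
\le C\rho R^2\le C\rho^{2\gamma}R^2,
\]
since $\Gamma$ is $C^1$ and $\rho\le t_f$.

Now let $V=Ev$ be the extension of $v$ to $\R$, and put $W(\xi)=\rho^{-1}+|\xi|$. The two bounds on $v$ combine to give
\begin{equation}\label{eq:weighted}
\|W^\gamma\wh V\|_2\le C\big(\rho^{-\gamma}\|v\|_{L^2(I)}+\|v\|_{H^\gamma(I)}\big)\le CR.
\end{equation}
Since $1+|\xi|\le CW$ and $\rho W\ge1$, we have $(1+|\xi|)^{\gamma'}\le C\rho^{\gamma-\gamma'}W^\gamma$. This proves (a) for $q$, and the same argument applies to $p$.

\smallskip\noindent(b) \textbf{The error in phase space:}
For $\gamma>3/2$, Fourier inversion, Cauchy--Schwarz and \eqref{eq:weighted} show that $v$ is $C^1$ with
\begin{equation}\label{eq:velocity}
\max_I|\dot v|\le2\pi\int W|\wh V|\dif\xi\le C\|W^{1-\gamma}\|_2\,R\le C\rho^{\gamma-3/2}R.
\end{equation}
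The same holds for the components of $p^\star-p$, with $\sigma$ in place of $\gamma$. At $t\in S$, the curves $y^\star=(q^\star,p^\star)$ and $y$ pass through the same point, and each satisfies Hamilton's equations for its own Hamiltonian. Thus $g=\nabla(H^\star-H)$ satisfies $Jg(y(t))=\dot y^\star(t)-\dot y(t)$. As $J$ is orthogonal, \eqref{eq:velocity} yields
\[
\max_{y(S)\cap B}|g|\le C\big(\rho^{\gamma-3/2}+\rho^{\sigma-3/2}\big)R.
\]
Moreover, $\|g\|_{H^{\eta-1}(B)}\le C\|H^\star-H\|_\Psi\le CR$ by \eqref{eq:norms}. Apply \eqref{eq:infty} to each component of $g$, with $D=B$, $X=y(S)\cap B$, $d=2m$ and $s=\eta-1>m$. This gives
\[
\|g\|_{L^\infty(B)}\le C\big(\varrho^{\eta-1-m}+\rho^{\gamma-3/2}+\rho^{\sigma-3/2}\big)R,
\]
and (b) follows on squaring.
\end{proof}

\begin{remark}
Minimality was used only in \eqref{eq:norms}. The bounds therefore hold for every feasible triple whose objective is at most a fixed multiple of $R^2$, with $C$ depending also on that multiple.
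\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The error bounds for the 1-step method follow from the feasibility of the true solution and the pointwise estimate \eqref{eq:pointwise}. The trajectory need only belong to the spaces over which the method minimizes. As in \cite{JSHTO}, the estimate for $\nabla H$ is informative only on regions that the observed states cover well. It would be natural to carry the argument over to the penalized version of \eqref{eq:problem} used in computations, where the constraints hold only approximately.

\appendix

\section{Background Results for the Theory}\label{app:background}

\begin{theorem}[Extension theorem {\cite[Chapter~VI, Theorem~5]{Stein}}]\label{thm:extension}
For a compact Lipschitz domain $D\subset\R^d$, there is a linear operator $E$ with $(Eu)|_D=u$ that is bounded from $W^{k,r}(D)$ to $W^{k,r}(\R^d)$ for all integers $k\ge0$ and all $1\le r\le\infty$. Consequently, it is bounded from $H^s(D)$ to $H^s(\R^d)$ for every real $s\ge0$.
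\end{theorem}

For the last assertion, note that $U\mapsto E(U|_D)$ is bounded on $H^k(\R^d)$ for every integer $k\ge0$, hence on $H^s(\R^d)$ by interpolation \cite[Theorem~6.4.5]{BL}. Then take the infimum over all extensions $U$ of $u$.

\section{Continuous Kernels of Low Order}\label{app:rough}

The following example shows that part (a) fails without Assumption~\ref{ass:qp}(iii), however small the fill distances are required to be.

\begin{proposition}\label{prop:rough}
Let $m=1$, $I=[0,1]$, $\Omega=B=[0,1]^2$ and $0<\gamma\le1/2$. Let $\Sigma$ and $\Psi$ be the reproducing kernels of $H^2(I)$ and $H^3(\R^2)$. There are a continuous kernel $\Gamma$ and a sequence of instances of \eqref{eq:problem}, satisfying all our assumptions except \ref{ass:qp}(iii), for which minimizers exist and
\[
\rho\to0,\qquad\varrho\to0,\qquad\frac{\|q^\star-q\|_{L^2(I)}}{\rho^\gamma R}\to\infty.
\]
\end{proposition}

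\begin{proof}
We use the classical fact that points have zero $H^{1/2}$ capacity: there are functions $\chi\in C_c^\infty(\R;[0,1])$ that equal $1$ near a given finite set and have arbitrarily small $H^{1/2}$ norm. Indeed, take $\phi\in C_c^\infty(\R;[0,1])$ equal to $1$ near $0$, and put $\chi_n(t)=n^{-1}\sum_{j=n+1}^{2n}\phi(2^jt)$. Then $|\wh\chi_n(\xi)|\le Cn^{-1}\min(1,|\xi|^{-1},4^n|\xi|^{-2})$, so $\|\chi_n\|_{H^{1/2}}^2\le C/n$. For several points, add translates of $\chi_n$ with $n$ large.

\smallskip\noindent\textbf{The systems:}
For $k\ge1$, let $I_k=(2^{-k},2^{1-k})$. Choose a smooth increasing diffeomorphism $p_k$ of $\R$ that fixes $0$ and $1$ and has $p_k(I_k)\supset[\frac1{4k},1-\frac1{4k}]$. Choose a nonzero $q_k\in C_c^\infty(I_k;[0,1])$ oscillating so rapidly that the curve $(q_k,p_k)(I)$ comes within $1/k$ of every point of $B$. Direct differentiation shows that this curve solves Hamilton's equations for
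\[
H_k(q,p)=\dot p_k(t)\,\big(q_k(t)-q\big),\qquad t=p_k^{-1}(p),
\]
which we cut off smoothly outside a neighborhood of $B$. Put
\[
\varepsilon_k=2^{-k}\big(1+\|q_k\|_{H^{1/2}(\R)}\big)^{-1},\qquad
R_k^2=\|H_k\|_\Psi^2+\varepsilon_k^{-2}+\|p_k\|_\Sigma^2.
\]
Take finite sets $S_k\subset T_k\subset(0,1)$, with $S_k$ containing a point where $q_k\ne0$ and so dense that
\[
\rho_k\le1/k,\qquad\varrho_k\le2/k,\qquad k\rho_k^\gamma R_k\le\|q_k\|_2.
\]

\smallskip\noindent\textbf{The kernel:}
Multiplication by $q_k$ is bounded on $H^{1/2}(\R)$. We can therefore choose a cutoff $\chi$ equal to $1$ near $T_k$ such that $b_k=\chi q_k$ has $\|b_k\|_{H^{1/2}(\R)}\le\frac12\|q_k\|_2$. Define
\[
\Gamma(t,t')=\sum_{k\ge1}\varepsilon_k^2\big(q_k(t)q_k(t')+b_k(t)b_k(t')\big).
\]
The series converges uniformly, so $\Gamma$ is continuous. The functions $q_k$ and $b_k$ are distinct and share a nonzero value at a point of $S_k$, so they are linearly independent. Different pairs have disjoint supports. Hence the functions $\varepsilon_kq_k,\varepsilon_kb_k$ form an orthonormal basis of $\mH_\Gamma$. Their $H^{1/2}$ norms are square summable, so $\mH_\Gamma\hookrightarrow H^{1/2}(I)\hookrightarrow H^\gamma(I)$. Also $\|q_k\|_\Gamma=\varepsilon_k^{-1}$, so $R=R_k$ in the $k$th instance.

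\smallskip\noindent\textbf{The minimizers:}
Values and first derivatives at points of $(0,1)$ are bounded functionals on $\mH_\Gamma$ and $\mH_\Sigma$. Weak convergence in $H^3(\R^2)$ implies locally uniform convergence of gradients. The feasible set is thus nonempty and weakly sequentially closed, and a minimizer exists.

Since $q_k-b_k$ vanishes near $T_k$, adding any multiple of it to $q^\star$ preserves feasibility. Every minimizer therefore has $\langle q^\star,q_k-b_k\rangle_\Gamma=0$, which means that $q^\star=c(q_k+b_k)$ on $I_k$ for some $c$. Interpolation on $S_k$ forces $c=1/2$. Consequently,
\[
\|q^\star-q_k\|_{L^2(I)}\ge\tfrac12\|q_k-b_k\|_2\ge\tfrac14\|q_k\|_2\ge\tfrac k4\,\rho_k^\gamma R_k.\qedhere
\]
\end{proof}

\end{document}
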